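\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\DP}{\mathit{DP}}
\newcommand{\REF}{\mathit{REF}}
\newcommand{\RP}{\mathit{RP}}

\title{Contextual Bandits with Knapsack Constraints without Non-Degeneracy: A Fourth-Root Law for Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual bandits with knapsacks in which customers are drawn from an arbitrary known distribution, resource consumption is known, and the mean reward is an unknown linear function of the features. Regret is measured against the optimal online policy that knows this function. Existing rates below $\sqrt T$ require finitely many customer types, or margin and non-degeneracy conditions. We give one algorithm whose regret is $\tilde O(T^{1/4})$ for every customer distribution and every capacity vector, on average over reward parameters outside a set of arbitrarily small volume. We prove that the exponent $1/4$ cannot be lowered. If the fluid value is smooth of order $1+\alpha$ at the given capacity, the same algorithm has regret $\tilde O(T^{(1-\alpha)/4})$, and this exponent is optimal for every $\alpha\in[0,1]$. In particular, the regret is polylogarithmic at almost every pair of capacity and reward parameter.
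\end{abstract}

\section{Introduction}
\label{sec:intro}

A platform that allocates advertising budgets or driver hours usually knows its traffic and its capacities well. It does not know what each match is worth, and it can find out only by making matches that use up capacity. How much revenue does this ignorance cost?

Contextual Bandits with Knapsacks (CBwK) is the standard model for this question. With linear rewards, the general guarantee over $T$ periods is a regret of $\tilde O(\sqrt T)$ \citep{AD16}, where $\tilde O$ hides powers of $\ln T$. \citet{Xu26} considers known consumption and known arrival probabilities, and reports $O(\ln^3T)$ regret for a re-solving algorithm. That bound requires finitely many customer types and a fluid linear program (LP) with unique, strictly positive shadow prices. Relaxing the condition on prices is left open there. Both restrictions matter in practice. Customer features are often continuous, and capacity is often chosen to match the demand of a target segment, which tends to make the LP degenerate.

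We drop both restrictions and determine the regret exponent that remains. At exceptional reward parameters no rate below $\sqrt T$ is possible (Proposition~\ref{prop:baire}). We therefore study \emph{typical} regret: we discard a set of parameters of arbitrarily small volume, the same for all $T$, and average over the rest. There are two main results.

First, a single algorithm has typical regret $\tilde O(T^{1/4})$ for every customer distribution and every capacity vector (Theorem~\ref{thm:upper}). It adapts to smoothness. If the fluid value is within $O(|s|^{1+\alpha})$ of a linear function when capacity moves by $s$, its typical regret is $\tilde O(T^{(1-\alpha)/4})$. The case $\alpha=0$ always holds, and the case $\alpha=1$ holds at almost every capacity.

Second, these exponents are optimal (Theorem~\ref{thm:lower}). The hard instances have one resource, one product and three features, and their shadow price is unique and strictly positive. So with continuous types, the price condition of \citet{Xu26} no longer yields polylogarithmic regret. Table~\ref{tab:lit} compares the results with earlier ones.

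The usual proofs compare an algorithm with the fluid LP. That cannot work here: in our hard instances the optimal informed policy itself falls short of the LP by order $T^{(1-\alpha)/2}$, the square of the regret we are after. We compare with the optimal policy directly, by showing that it can be imitated after a late start.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{lllc}
\toprule
\textbf{Reference} & \textbf{Customer types} & \textbf{Further conditions} & \textbf{Total regret}\\
\midrule
\citet{AD16} & Arbitrary & None & $\tilde O(\sqrt T)$\\
\citet{MXJ23} & Continuous & Margin, diversity, non-degeneracy & $O(\ln^2T)$\\
\citet{VBG21} & Finite & One resource & $O(\ln T)$\\
\citet{Xu26} & Finite & Unique positive prices & $O(\ln^3T)$\\
\addlinespace
\textbf{This paper} & Arbitrary & None & $\tilde O(T^{1/4})$\\
 & Arbitrary & Smoothness of order $1+\alpha$ & $\tilde O(T^{(1-\alpha)/4})$\\
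 & Arbitrary & Almost every capacity & $O(\ln^{10}T)$\\
\bottomrule
\end{tabular}
\caption{Regret when capacity is proportional to $T$. Our rows concern typical reward parameters, and their powers of $T$ are optimal. The first two rows also allow an unknown customer distribution and unknown consumption.}
\label{tab:lit}
\end{table}

\section{Literature Review}

\subsection{Bandits and Contextual Learning}
Without capacity constraints, logarithmic regret for linear contextual bandits is known under margin and diversity conditions \citep{GZ13,BBK21} and for finitely many contexts \citep{HLS20}. The last paper shows that directions spanned by optimal actions are learned for free, while other directions must be paid for. We use the same split. Averaging regret over the parameter is classical; see \citet{Lai87}.

\subsection{Contextual Bandits with Knapsacks}
\citet{BKS13} introduced bandits with knapsacks. Logarithmic bounds without contexts appear in \citet{FJ15} and \citet{SS21}. For finitely many types and one resource, \citet{WSLJ15} obtain logarithmic regret away from degenerate capacities, and \citet{VBG21} remove this exception for accept-or-reject decisions. \citet{Chen24} treat several resources under non-degeneracy. They also show that a degenerate LP can exceed the online optimum by order $\sqrt T$. The closest fast rate for continuous features is that of \citet{MXJ23}. Our model is that of \citet{Xu26} with arbitrary types; our proofs do not use the results of that paper.

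\subsection{Network Revenue Management and Re-Solving}
With known rewards and finitely many types, re-solving has bounded loss under non-degeneracy \citep{JK12}, and suitable variants have bounded loss without it \citep{BW20,VB21}. For continuous rewards see \citet{JMZ22} and \citet{Zhang26}. \citet{BKK22} show that a reward density vanishing at the shadow price forces a polynomial loss against the hindsight optimum. Our hard instances use densities of this kind. Our lower bound concerns a different quantity, the loss against the best \emph{online} policy, which is zero when rewards are known.

We borrow four tools: the martingale capacity correction of \citet{Jasin14}, the bid-price recursion of \citet{DLR72}, the self-balancing walk of \citet{ALS21}, and the idea of \citet{Dwork15} that a noisy estimate allows its own data to be reused.

\subsection{Paper Organization}
The model is in \S\ref{sec:model}, and the algorithm and benchmark are in \S\ref{sec:policy}. In \S\ref{sec:dev} we control deviations from the fluid solution. The upper bound is proved in \S\ref{sec:regret} and the lower bounds in \S\ref{sec:lower}. Open questions are in \S\ref{sec:con}. The lemmas are proved in the appendix.

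\section{Model}
\label{sec:model}

There are $T$ periods and $K$ resources with capacities $B=Tb$, where $b\in(0,\infty)^K$ is fixed. One customer arrives in each period. A customer is a list $X=(\phi_j,a_j)_{j=1}^J$ that gives, for each product $j$, a feature vector $\phi_j\in\R^d$ with $|\phi_j|\le1$ and a consumption vector $a_j\in[0,1]^K$. Product $0$ stands for rejection and has $\phi_0=0$ and $a_0=0$. Customers are independent draws from a known distribution $P$, which is arbitrary.

The decision maker sees $X$, assigns a product $j$, and observes the reward $r=\theta\cdot\phi_j+\xi$. The noise satisfies $|\xi|\le1$ and has mean zero given the past, $X$ and $j$. The parameter $\theta$ is unknown and lies in the unit ball $\Theta$ of $\R^d$. By restricting to the span of the features, we may assume that $\sum_j\E\phi_j\phi_j^\top$ is positive definite. The bilinear model of \citet{Xu26} is the case where $P$ has finite support, $a_j$ is not random, and $\phi_j$ is the tensor product of customer and product features.

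\subsection{Summary of notation}
\begin{itemize}
\item $L=\ln T$, $|\cdot|$ is the Euclidean norm, and $\|e\|_\Gamma^2=e^\top\Gamma e$.
\item A \emph{rule} $x$ assigns product $j$ to customer $X$ with probability $x_j(X)$. The rule $x^0$ is uniform on $\{1,\dots,J\}$.
\item $z(x)=\E\sum_jx_j\phi_j$, \ $y(x)=\E\sum_jx_ja_j$, \ and $M(x)=\E\sum_jx_j\phi_j\phi_j^\top$.
\item $v(\theta,b')=\max\{\theta\cdot z(x):y(x)\le b'\}$ is the \emph{fluid value}, and $v(\theta)=v(\theta,b)$. The maximum is attained because the set of rules is weak-$*$ compact. The function $v$ is convex in $\theta\in\R^d$ and concave in $b'$.
\item $\ell(x)=v(\theta)-\theta\cdot z(x)$ is the loss of a rule at the true parameter.
\item For a subspace $S$, $\Pi_S$ is the orthogonal projection, $e_S=\Pi_Se$, and $e_\perp=e-e_S$.
\item $c$ and $C$ are positive constants that may depend on the instance but not on $T$. All estimates are for sufficiently large $T$.
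\end{itemize}

\subsection{Stochastic formulation and optimal policy}
A policy is \emph{feasible} if it is non-anticipating and its total consumption never exceeds $B$. With $\theta$ known, the optimal reward from $n$ periods and capacity $B'$ satisfies
\begin{equation}
\label{eq:bellman}
V_n(B')=\E\max_{j:\,a_j\le B'}\{\theta\cdot\phi_j+V_{n-1}(B'-a_j)\},\qquad V_0=0.
\end{equation}
Write $V(\theta)=V_T(B)$, and let $\DP(\theta)$ be the policy that picks the first maximizer in \eqref{eq:bellman}. Both are defined for all $\theta\in\R^d$. The regret of a feasible policy is
\[
\Reg_T(\theta)=V(\theta)-\E\sum_{t=1}^Tr_t .
\]

\section{Policy and Benchmark}
\label{sec:policy}

\subsection{Summary of main ideas}
The algorithm learns for about $T/g$ periods while following fluid rules, and explores uniformly for about $g$ periods. It then commits to an estimate $\hat\theta$.

At that point it would like to have been running $\DP(\hat\theta)$ from the start. So it builds a virtual sequence of $T$ \emph{slots}. Past customers are scattered at random among the slots, and future customers fill the rest. Two policies are simulated on this sequence: $\DP(\hat\theta)$, and a reference policy $\REF$ that agrees with the decisions already made. Each new customer is served as one of the two recommends. A balancing walk makes the real totals equal to a fixed mixture of the two simulated totals, up to $O(L)$. The weight of $\REF$ in the mixture is $O(1/g)$.

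If $\REF$ loses $G$ against the fluid value, the late start thus costs about $G/g$. Convexity of $V$ will show that committing to $\hat\theta$ typically costs about $g+G/g$. The best choice is $g\approx\sqrt G$, and $G$ is always $\tilde O(\sqrt T)$.

To define $G$, let
\begin{align*}
\omega(\theta,h)&=\sup\{v(\theta,b)-\E v(\theta,b+\zeta):\ \E\zeta=0,\ |\zeta|_\infty\le h\},\\
G(\theta)&=\sum_{L^3\le n\le T}\omega\big(\theta,2L/\sqrt n\big),
\end{align*}
where $\zeta$ ranges over random vectors in $\R^K$.

\subsection{The Replay Algorithm $\RP$}
Let $H=\lfloor T/2\rfloor$ and $p_i=2^iL^7/H$. Give each slot $\tau\le H$ an independent \emph{mark}, uniform on $(0,1]$.

To run a \emph{block} with rule $x$ on an interval $I$, count the slots with marks in $I$. Serve that many arriving customers by $x$, and record them and their products in those slots, in order. The block has \emph{information} $H|I|M(x)$. Its \emph{score} is the sum of $r\phi$ over its assignments.

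To \emph{estimate} from some blocks, let $\Gamma$ be their total information, let $\bar\theta$ be $\Gamma^{-1}$ times their total score, and output
\begin{equation}
\label{eq:estimate}
\bar\theta+L^2\Gamma^{-1/2}\chi .
\end{equation}
Here the \emph{perturbation} $\chi\in\R^d$ is drawn afresh, with density proportional to $\exp(-|\chi|)$.

\begin{enumerate}
\item \textbf{Initialization.} Run block $0$ with rule $x^0$ on $(0,p_0]$. Let $\hat\theta_0$ be the estimate from it, and set $\theta'_0=0$.

\item \textbf{Learning.} For $i=1,2,\dots$, run block $i$ on $(p_{i-1},p_i]$ with a rule $x^i$ that is optimal for $v(\hat\theta_{i-1},b)$. Let $\hat\theta_i$ be the estimate from blocks $0$ and $i$, let $\Gamma_i$ be their information, and put
\[
\CB_i=\{\vartheta\in\Theta:\|\vartheta-\hat\theta_i\|_{\Gamma_i}\le10L^3\}.
\]
Continue if $p_i<1/L$ and some $\theta_i'\in\CB_i$ has $G(\theta_i')\le p_i^{-2}$. Otherwise stop, and set
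\[
m=i,\qquad g=1/p_m,\qquad N=g+L^7,\qquad \theta'=\theta'_{m-1}.
\]

\item \textbf{Exploration.} Let $p=p_m+\min\{g/H,p_m\}$. Run a block with rule $x^0$ on $(p_m,p]$. Let $\hat\theta$ be the estimate from this block and blocks $0$ and $m$. Call the slots with marks in $(0,p]$ \emph{filled}.

\item \textbf{Reference policy.} Let $\bar x$ be the average of the rules of all blocks, with weights $|I|/p$. Put $n_*=\min\{\lceil LgN\rceil,T-H\}$ and $n_\tau=T-\max\{\tau,H\}$. The policy $\REF$ acts as follows.
\begin{itemize}
\item In slots $\tau\le H$ it uses $\bar x$. In a filled slot, the recorded product serves as its draw.
\item In slots $H<\tau\le T-n_*$ it uses a rule that is optimal for $v(\theta',b_\tau)$.
\item In the last $n_*$ slots it rejects.
\end{itemize}
The vectors $b_\tau$ start at $b$ and follow $b_{\tau+1}=b_\tau-\zeta_\tau/n_\tau$ for $\tau\le T-n_*$. Here $\zeta_\tau$ is the consumption of $\REF$ in slot $\tau$ minus $y(x)$, where $x$ is its rule in that slot. The sequence is frozen as soon as $|b_{\tau+1}-b|_\infty>L/\sqrt{n_\tau}$.

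\item \textbf{Replay.} Set $\lambda=2p$ and $Y_0=0\in\R^{d+K}$. For $\tau=1,\dots,T$:
\begin{enumerate}
\item If slot $\tau$ is not filled, put the next arriving customer in it.
\item Advance the simulations of $\DP(\hat\theta)$ and $\REF$ by this slot. Each simulation tracks only its own decisions. Let $\Delta_\tau$ be the pair $(\phi,a)$ chosen by $\REF$ minus the pair chosen by $\DP(\hat\theta)$, divided by $\sqrt{4+K}$.
\item Let $q_\tau$ be $\lambda\big(1-Y_{\tau-1}\cdot\Delta_\tau/(96L)\big)$, truncated to $[\lambda/2,3\lambda/2]$.
\item In a filled slot, set $\beta_\tau=1$. Otherwise draw $\beta_\tau\in\{0,1\}$ with mean $(q_\tau-p)/(1-p)$ if $\tau\le H$, and mean $q_\tau$ if $\tau>H$. Serve the new customer as $\REF$ does if $\beta_\tau=1$, and as $\DP(\hat\theta)$ does if $\beta_\tau=0$.
\item Set $Y_\tau=Y_{\tau-1}+(\beta_\tau-\lambda)\Delta_\tau$.
\end{enumerate}
\end{enumerate}
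If a selected product does not fit the real remaining capacity, the customer is rejected and the records keep the selected product. Hence $\RP$ is feasible. For the finitely many small $T$ at which the steps are undefined, $\RP$ rejects everyone.

\subsection{Benchmark}
The \emph{Bellman gap} of a decision is the maximum inside the expectation in \eqref{eq:bellman}, at the current state and customer, minus the term of the product assigned. Let $\Psi$ be the sum of these gaps over the horizon.

\begin{proposition}
\label{prop:bench}
Every feasible policy has $\Reg_T(\theta)=\E\Psi$, and $0\le\Psi\le CT^2$. Let $Z(\vartheta)$ be the expected sum of the features assigned by $\DP(\vartheta)$. Then
\[
\theta\cdot Z(\vartheta)\le\theta\cdot Z(\theta)=V(\theta)\le Tv(\theta)\qquad\text{for all }\theta,\vartheta\in\R^d.
\]
In particular $V$ is convex and $T$-Lipschitz.
\end{proposition}
\begin{proof}
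The identity follows by telescoping \eqref{eq:bellman}, and each gap lies in $[0,T+2]$. The policy $\DP(\vartheta)$ ignores observed rewards, so it earns $\theta\cdot Z(\vartheta)$ under $\theta$. This gives the first inequality and shows that $V$ is a maximum of $T$-Lipschitz linear functions. Averaging the decisions of $\DP(\theta)$ over periods and histories gives a rule $x$ with $z(x)=Z(\theta)/T$ and $y(x)\le b$.
\end{proof}

We impose no condition on the fluid problem. We only grade parameters by its smoothness.

\begin{definition}
\label{def:smooth}
For $\alpha\in[0,1]$, let $\Theta_\alpha$ be the set of $\theta\in\Theta$ for which there are $\mu\in\R^K$ and $C$ such that
\[
v(\theta,b+s)\ge v(\theta,b)+\mu\cdot s-C|s|^{1+\alpha}\qquad\text{for all small }s.
\]
\end{definition}

A concave function is locally Lipschitz, so $\Theta_0=\Theta$. Alexandrov's theorem says that a finite convex or concave function on an open set has a second-order Taylor expansion almost everywhere \citep[\S6.4]{EG92}. With Fubini's theorem, it shows that $\Theta_1$ has full volume in $\Theta$ for almost every $b$. With finitely many types, a unique shadow price makes $v(\theta,\cdot)$ affine near $b$, so the instances of \citet{Xu26} lie in $\Theta_1$.

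For $\theta\in\Theta_\alpha$ we have $\omega(\theta,h)\le Ch^{1+\alpha}$ for small $h$, and therefore
\begin{equation}
\label{eq:G}
G(\theta)\le CL^3T^{(1-\alpha)/2}.
\end{equation}

\section{Deviation from the Fluid Solution}
\label{sec:dev}

\subsection{Re-optimization under a perturbation of $\theta$}

\begin{definition}
A parameter $\theta$ is \emph{regular}, with subspace $S$ and constant $\rho>0$, if there is an optimal rule $x^*$ for $v(\theta,b)$ such that every rule $x$ with $y(x)\le b$ satisfies
\begin{itemize}
\item[(R1)] $\ell(x)\ge\rho|z(x)-z(x^*)|^2$;
\item[(R2)] $\ell(x)\ge\rho|z(x)_\perp|$;
\item[(R3)] $M(x)\succeq\rho\Pi_S$ if $\ell(x)<\rho$.
\end{itemize}
\end{definition}

By (R3), good rules reveal $\theta_S$. By (R2), a rough estimate of $\theta_\perp$ is enough for the fluid problem. These properties hold automatically, whether or not the LP is degenerate.

\begin{lemma}
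\label{lem:regular}
For every $P$ and $b$, almost every $\theta$ is regular, with $S$ in a countable family that depends only on $P$.
\end{lemma}

From now on, constants depend on $\theta$ only through $\rho$ and the constants in Definition~\ref{def:smooth}.

\begin{proposition}
\label{prop:perturb}
Let $\theta$ be regular and $|e_\perp|\le\rho/4$. Then
\[
v(\theta+e)+v(\theta-e)-2v(\theta)\le2|e_S|^2/\rho .
\]
If $y(x)\le b$ and $(\theta+e)\cdot z(x)\ge v(\theta+e)-\eta$, then $\ell(x)\le2\eta+2|e_S|^2/\rho$.
\end{proposition}
\begin{proof}
Let $z^*=z(x^*)$, so $z^*_\perp=0$ by (R2). For any rule with $y(x)\le b$, (R1) and (R2) give
\begin{equation}
\label{eq:key}
e\cdot(z(x)-z^*)\le|e_S|\sqrt{\ell(x)/\rho}+\ell(x)/4\le\ell(x)/2+|e_S|^2/\rho .
\end{equation}
Hence $v(\theta+e)\le v(\theta)+e\cdot z^*+|e_S|^2/\rho$. Adding the same bound for $-e$ proves the first claim. For the second, comparing $x$ with $x^*$ at $\theta+e$ gives $\ell(x)\le\eta+e\cdot(z(x)-z^*)$. Now apply \eqref{eq:key}.
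\end{proof}

\subsection{Expected reward of the reference policy}
\label{sec:ideal}

The estimates depend on customers who are later replayed. We first analyze the \emph{ideal algorithm}, which is $\RP$ with $\bar\theta$ replaced by $\theta$ in \eqref{eq:estimate}. We return to $\RP$ in \S\ref{sec:transfer}.

Draw the $O(L)$ perturbations in advance, and call them \emph{small} if all have norm at most $10L$. Since $\E\exp(|\chi|/2)=2^d$, they are small with probability $1-O(T^{-4})$.

Condition on the perturbations. In the ideal algorithm this fixes all estimates and block rules, and also $m,g,p$ and $\theta'$. Given the marks, arrivals are matched to slots by a fixed permutation, so the customers in the slots are independent with law $P$. Given which slots are filled, their marks are independent and uniform on $(0,p]$, so the recorded products are draws from $\bar x$. We obtain:
\begin{quote}
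($*$) The customers in the slots are i.i.d.\ with law $P$. They and the decisions of both simulated policies are jointly independent of the set of filled slots. Each slot $\tau\le H$ is filled independently with probability $p$.
\end{quote}

\begin{proposition}
\label{prop:ref}
Let $\theta$ be regular, and condition the ideal algorithm on small perturbations.
\begin{itemize}
\item[(i)] $g\le\max\{L,\sqrt{G(\theta)}\}$, and $e=\hat\theta-\theta$ satisfies
\begin{equation}
\label{eq:error}
|e_S|^2\le CL^6g/T,\qquad |e_\perp|^2\le CL^6/N .
\end{equation}
\item[(ii)] With probability $1-O(T^{-2})$, $\REF$ consumes at most $B-n_*b/4$.
\item[(iii)] Both $V(\theta)$ and the expected reward of $\REF$ are at least $Tv(\theta)-D_g$, where $D_g=C_1LgN$ for a constant $C_1$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Small perturbations give $\theta\in\CB_i$ for all $i$. So stopping at $m$ means that $p_m\ge1/L$ or $G(\theta)>p_m^{-2}$, which is the bound on $g$. By \eqref{eq:G} with $\alpha=0$, it follows that $m\ge2$, $p=p_m+g/H$ and $n_*=\lceil LgN\rceil=o(T)$.

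Every information matrix used for an estimate dominates $L^7M(x^0)$. Hence all estimates, and all points of each $\CB_i$, are within $CL^{-1/2}$ of $\theta$. Proposition~\ref{prop:perturb} gives $\ell(x^i)<\rho$ for $i\ge1$, and (R3) gives $\Gamma_i\succeq cHp_i\Pi_S$. The information of block $0$ satisfies the same bound with $i=0$. Using Proposition~\ref{prop:perturb} again,
\begin{equation}
\label{eq:blocks}
\ell(x^i)\le\frac{CL^6}{Hp_{i-1}}\quad(1\le i\le m),\qquad |(\theta'-\theta)_S|^2\le\frac{CL^6g}{T}.
\end{equation}
The final information matrix dominates both $\Gamma_m$ and $NM(x^0)$, which proves \eqref{eq:error}.

(ii) The sequence $b_\tau$ is a martingale, and $\sum_{s\le\tau}n_s^{-2}\le3/n_\tau$. By Azuma's inequality it is frozen with probability at most $2KT\exp(-L^2/6)$. In every case
\begin{equation}
\label{eq:band}
|b_{\tau+1}-b|_\infty\le2L/\sqrt{n_\tau},
\end{equation}
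so $b_\tau\ge b/2$. Suppose it is never frozen. The rule $x^0$ has weight $N/(Hp)\le gN/H$ in $\bar x$. So the first $H$ slots consume at most
\[
Hb+gN\mathbf 1+\sum_{\tau\le H}\zeta_\tau=B+gN\mathbf 1-n_Hb_{H+1}.
\]
A slot $H<\tau\le T-n_*$ consumes at most $b_\tau+\zeta_\tau=n_{\tau-1}b_\tau-n_\tau b_{\tau+1}$. The total is at most $B+gN\mathbf 1-n_*b/2\le B-n_*b/4$.

(iii) For $i\ge1$, block $i$ has an interval of length $p_{i-1}$. Since $1/p\le g$ and $m=O(L)$, \eqref{eq:blocks} gives
\[
H\ell(\bar x)\le g\Big(2N+\sum_{i=1}^mHp_{i-1}\ell(x^i)\Big)\le CgN .
\]
Let $\tilde x$ be the expected average rule of $\REF$ over the next $n'=T-H-n_*$ slots. Since $\E b_\tau=b$, we have $y(\tilde x)\le b$. By \eqref{eq:band} and the definition of $G$,
\[
n'\,\theta'\cdot z(\tilde x)=\sum_{H<\tau\le T-n_*}\E v(\theta',b_\tau)\ge n'v(\theta')-G(\theta')\ge n'v(\theta')-4g^2 .
\]
Proposition~\ref{prop:perturb} and \eqref{eq:blocks} give $n'\ell(\tilde x)\le C(g^2+L^6g)$. The last $n_*$ slots lose at most $n_*$. This proves the claim for $\REF$. Stopping $\REF$ just before its first infeasible assignment gives a feasible policy, and by (ii) this changes its expected reward by $O(1)$. The claim for $V(\theta)$ follows.
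\end{proof}

\section{Regret of the Online Algorithm}
\label{sec:regret}

\begin{theorem}
\label{thm:upper}
Fix any $P$, any $b\in(0,\infty)^K$ and any $\alpha\in[0,1]$. Algorithm $\RP$, which does not depend on $\alpha$, has the following guarantees.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are a set $\Theta'\subseteq\Theta_\alpha$ with $\vol(\Theta_\alpha\setminus\Theta')\le\varepsilon$ and a constant $C$ such that
\[
\int_{\Theta'}\Reg_T(\theta)\,d\theta\le C\,T^{(1-\alpha)/4}\ln^{10}T\qquad\text{for all }T\ge2 .
\]
\item[(ii)] For every regular $\theta\in\Theta_\alpha$, and so for almost every $\theta\in\Theta_\alpha$,
\[
\Reg_T(\theta)=O\big(T^{3(1-\alpha)/8}\ln^{10}T\big).
\]
\end{itemize}
\end{theorem}

Take $\alpha=0$ in (i). If $\theta$ is drawn from any density on $\Theta$, then $\Reg_T(\theta)/(T^{1/4}\ln^{10}T)$ is bounded in probability, whatever $P$ and $b$ are. Take $\alpha=1$ in (ii). For every $P$, the regret is $O(\ln^{10}T)$ at almost every $(\theta,b)$.

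The next three subsections treat the reuse of data, the late start, and the error in $\hat\theta$.

\subsection{Bounding the regret by that of the ideal algorithm}
\label{sec:transfer}

\begin{lemma}
\label{lem:conc}
With probability $1-O(T^{-2})$, every estimate formed by $\RP$ has $\|\bar\theta-\theta\|_\Gamma\le C\sqrt L$.
\end{lemma}

\begin{proposition}
\label{prop:transfer}
The regret of $\RP$ is at most twice that of the ideal algorithm, plus $O(1)$.
\end{proposition}
\begin{proof}
Consider the law of the whole record of marks, customers, decisions, rewards and estimates. The two algorithms differ only in the conditional density of each estimate. At a point $\vartheta$, it is proportional to $\exp(-\|\vartheta-\bar\theta\|_\Gamma/L^2)$ for $\RP$ and to $\exp(-\|\vartheta-\theta\|_\Gamma/L^2)$ for the ideal algorithm, with the same normalization. There are $O(L)$ estimates. So on the event of Lemma~\ref{lem:conc}, the likelihood ratio is at most $\exp(CL^{-1/2})\le2$.

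Both algorithms are feasible policies, so each has regret $\E\Psi$ under its own law. The claim follows because $\Psi$ is a function of the record and $0\le\Psi\le CT^2$.
\end{proof}

\subsection{Regret in the replay}

The next lemma is a biased version of the walk of \citet{ALS21}.

\begin{lemma}
\label{lem:walk}
Fix $\lambda\in(0,1/2]$ and vectors $\Delta_1,\dots,\Delta_T\in\R^{d+K}$ of norm at most one. Define $q_\tau$ and $Y_\tau$ as in Step~5. Suppose that, given $\beta_1,\dots,\beta_{\tau-1}$, the variable $\beta_\tau$ is Bernoulli with mean $q_\tau$. Then $|Y_T|_\infty\le48L$ with probability $1-O(T^{-3})$.
\end{lemma}

Define the second difference
\[
\delta(\theta,e)=V(\theta+e)+V(\theta-e)-2V(\theta).
\]
As a function of $e$ it is even, convex and nonnegative, and it vanishes at $0$.

\begin{proposition}
\label{prop:replay}
Let $\theta$ be regular. Given small perturbations, the regret of the ideal algorithm is at most $\delta(\theta,2e)+CLN$, where $e=\hat\theta-\theta$.
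\end{proposition}
\begin{proof}
Condition also on the customers in the slots and on both simulations. This fixes every $\Delta_\tau$. By ($*$) and Step~5(d), $\beta_\tau$ has mean $q_\tau$ given the earlier ones; note that $q_\tau\ge\lambda/2=p$. So Lemma~\ref{lem:walk} applies.

In each slot, filled or not, the selected product is that of $\REF$ if $\beta_\tau=1$ and that of $\DP(\hat\theta)$ if $\beta_\tau=0$. Write $\Sigma$ for the total of $(\phi,a)$ over all slots. Then
\[
\Sigma^{\text{selected}}=(1-\lambda)\Sigma^{\DP}+\lambda\Sigma^{\REF}+\sqrt{4+K}\,Y_T .
\]
The policy $\DP(\hat\theta)$ consumes at most $B$. By Lemma~\ref{lem:walk} and Proposition~\ref{prop:ref}(ii), with probability $1-O(T^{-2})$ the selected products consume at most $B-\lambda n_*b/4+CL\mathbf 1$. This is at most $B$, because $\lambda n_*\ge L^8$. Consumption is nonnegative, so on this event every selected product is actually assigned.

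Take expectations and use Proposition~\ref{prop:bench} and Proposition~\ref{prop:ref}(iii). The regret is at most
\[
V(\theta)-\theta\cdot Z(\hat\theta)+\lambda D_g+CL ,
\]
and $\lambda D_g\le CLN$ because $\lambda\le4/g$. Finally, $\theta=2\hat\theta-(\theta+2e)$, so Proposition~\ref{prop:bench} and convexity give
\[
\theta\cdot Z(\hat\theta)\ge2V(\theta+e)-V(\theta+2e)\ge3V(\theta)-V(\theta-2e)-V(\theta+2e).\qedhere
\]
\end{proof}

\subsection{Regret from the estimator of $\theta$}

We know little about $V$ beyond convexity. But a convex function has limited total curvature, and along $S^\perp$ the function $V$ is nearly constant.

\begin{proposition}
\label{prop:curv}
Let $\Theta''\subseteq\Theta$ be a measurable set of parameters that are regular with the same $S$ and $\rho$ and that satisfy $Tv(\theta)-V(\theta)\le D$. For a unit vector $f$ and $h>0$,
\[
\int_{\Theta''}\delta(\theta,hf)\,d\theta\le CTh^2 .
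\]
If $f\in S^\perp$ and $h\le\rho/4$, the integral is at most $CDh^2$.
\end{proposition}
\begin{proof}
A convex function $F$ on $\R$ satisfies
\begin{equation}
\label{eq:oned}
\int_{t_0}^{t_1}\big[F(t+h)+F(t-h)-2F(t)\big]dt\le h^2\big[F'(t_1+h)-F'(t_0-h)\big].
\end{equation}
Apply this to $V$ on each line with direction $f$, and integrate over the lines. The first claim follows because $V$ is $T$-Lipschitz.

For the second, cover the part of each line inside $\Theta$ by $O(1/\rho)$ intervals of length $\rho/4$. Suppose an interval contains a point $\theta\in\Theta''$. By (R2), for $|t|\le\rho$,
\[
V(\theta+tf)\le Tv(\theta+tf)\le Tv(\theta)\le V(\theta)+D .
\]
By convexity, also $V(\theta+tf)\ge V(\theta)-D$. So the slope is at most $4D/\rho$ in absolute value for $|t|\le\rho/2$. By \eqref{eq:oned}, the interval contributes at most $8Dh^2/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
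Let $\theta\in\Theta_\alpha$ be regular. By \eqref{eq:G} and Proposition~\ref{prop:ref}, small perturbations give
\[
g\le\bar g:=CL^{3/2}T^{(1-\alpha)/4}.
\]
The possible values of $g$ form a geometric sequence with ratio $2$. For each of them, define $\Phi_g(\theta)$ as follows. If $Tv(\theta)-V(\theta)\le D_g$, it is the maximum of $\delta(\theta,2e)$ over all $e$ satisfying \eqref{eq:error}. Otherwise it is $0$. Propositions~\ref{prop:ref}, \ref{prop:transfer} and~\ref{prop:replay} give
\begin{equation}
\label{eq:main}
\Reg_T(\theta)\le2\sum_{g\le\bar g}\Phi_g(\theta)+CL(\bar g+L^7).
\end{equation}

(i) Fix $S$, $\rho$, and bounds on $\mu$, on $C$ and on the range of $s$ in Definition~\ref{def:smooth}. The parameters with these data form a closed set. By Lemma~\ref{lem:regular}, countably many such sets cover almost all of $\Theta_\alpha$, so finitely many cover all but volume $\varepsilon$. It suffices to treat one such set $\Theta'$.

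Choose an orthonormal basis $f_1,\dots,f_d$ with each vector in $S$ or in $S^\perp$. Convexity in $e$ gives
\[
\delta(\theta,2e)\le\sum_l\delta(\theta,h_lf_l),\qquad
h_l^2=\begin{cases}CL^6g/T,&f_l\in S,\\ CL^6/N,&f_l\in S^\perp.\end{cases}
\]
In the second case $h_l\le CL^{-1/2}\le\rho/4$. By Proposition~\ref{prop:curv},
\[
\int_{\Theta'}\Phi_g(\theta)\,d\theta\le C\Big(T\cdot\frac{L^6g}{T}+D_g\cdot\frac{L^6}{N}\Big)\le CL^7g .
\]
Summing over $g$ in \eqref{eq:main} bounds the integral of the regret by $CL^7\bar g$.

(ii) Put $\Lambda=\sqrt{N/L^7}\ge1$, so that $2\Lambda|e_\perp|\le CL^{-1/2}$. Use convexity, then $V\le Tv$ and Proposition~\ref{prop:perturb}. If $Tv(\theta)-V(\theta)\le D_g$, we get
\[
\delta(\theta,2e)\le\frac{\delta(\theta,2\Lambda e)}{\Lambda}\le\frac{2D_g+CT\Lambda^2|e_S|^2}{\Lambda}\le CL^{9/2}g\sqrt N .
\]
Since $N\le CL^7T^{(1-\alpha)/4}$, \eqref{eq:main} gives $\Reg_T(\theta)\le CL^{19/2}T^{3(1-\alpha)/8}$.
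\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{The exponents are optimal}

\begin{theorem}
\label{thm:lower}
For every $\alpha\in(0,1)$ there are an instance with $K=J=1$ and $d=3$, a box $\Theta^*\subseteq\Theta_\alpha$ of positive volume, and a constant $C$ with the following properties. The shadow price is unique and strictly positive throughout $\Theta^*$. For every feasible policy and every $\eta\in(0,1]$,
\[
\limsup_{T\to\infty}\ \vol\big\{\theta\in\Theta^*:\Reg_T(\theta)\le\eta\,T^{(1-\alpha)/4}\big\}\le C\eta .
\]
\end{theorem}

The policy may depend on $T$, $P$ and $\Theta^*$. So Theorem~\ref{thm:upper}(i) is tight up to logarithms for each $\alpha\in(0,1)$. Letting $\alpha\downarrow0$ shows that no exponent below $1/4$ holds for all instances.

\paragraph{The instance.} Let $b=1/2$ and $a_1=1$. Let $W$ be uniform on $[-1/2,1/2]$, with positive and negative parts $W_+$ and $W_-$, and put $\phi_1=\frac12(1,W_+^\alpha,-W_-^\alpha)$. Rewards are Bernoulli with mean $\theta_1/2+\bar r$, where
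\[
\bar r=\tfrac12\big(\theta_2W_+^\alpha-\theta_3W_-^\alpha\big).
\]
The box is $\Theta^*=[\frac13,\frac12]^2\times[\frac\kappa2,\kappa]$, for a small $\kappa\le1/6$. At capacity $\frac12+s$, the optimal fluid rule accepts when $W>-s$. Hence
\begin{equation}
\label{eq:psi}
v(\theta,\tfrac12+s)=v(\theta,\tfrac12)+\frac{\theta_1}{2}s-\psi(s),\qquad
\psi(s)=\frac{\theta_2s_-^{1+\alpha}+\theta_3s_+^{1+\alpha}}{2(1+\alpha)} .
\end{equation}
So $\Theta^*\subseteq\Theta_\alpha$, and the unique shadow price is $\theta_1/2$.

Let $\mu_n(k)=V_n(k)-V_n(k-1)-\theta_1/2$. With $k$ units in stock and $n$ periods after the current one, it is optimal to accept when $\bar r>\mu_n(k)$ and to reject otherwise. A wrong decision has Bellman gap $|\bar r-\mu_n(k)|$. Put $\gamma=T^{-\alpha/2}$.

\begin{lemma}
\label{lem:bid}
The constant $\kappa$ can be chosen so that, for all $\theta\in\Theta^*$, $T/2\le n\le T$ and $|k-n/2|\le\sqrt T$,
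\[
c\gamma\le\mu_n(k)\le C\gamma\qquad\text{and}\qquad\frac{\partial\mu_n(k)}{\partial\theta_3}\le-c\gamma .
\]
\end{lemma}

In these states the optimal policy rejects every customer who carries information about $\theta_3$. Yet its threshold depends on $\theta_3$, because such customers may be accepted later.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q=T^{(1-\alpha)/4}$, so $Q^2=\gamma\sqrt T$. Call $\theta$ \emph{good} if $\Reg_T(\theta)\le\eta Q$. Suppose that $\theta$ and $\tilde\theta=\theta+(0,0,h)$ are good points of $\Theta^*$, with $h>0$. Fix a small constant $c_0$. Let $\sigma$ be the number of initial periods, at most $\lfloor c_0T\rfloor$, during which the state satisfies $|k-n/2|\le\sqrt T$.

\emph{The state stays in this window.} By Lemma~\ref{lem:bid}, a decision in a period $t\le\sigma$ can differ from ``accept when $W>0$'' only if $0\le W\le C/\sqrt T$ or its Bellman gap is at least $c\gamma$. Under $\theta$, the expected number of such decisions is at most
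\[
Cc_0\sqrt T+CQ/\gamma=(Cc_0+o(1))\sqrt T .
\]
The events $\{W>0\}$ are fair coin flips. For small $c_0$, the inequalities of Markov and Kolmogorov give $\Pr_\theta(\sigma=\lfloor c_0T\rfloor)\ge3/4$.

\emph{Information is costly.} The two reward laws differ only when a customer with $W<0$ is accepted. Their Kullback--Leibler divergence is then at most $Ch^2W_-^{2\alpha}$. In a period $t\le\sigma$, this decision has Bellman gap at least $\theta_3W_-^\alpha/2$ under $\theta$. By the chain rule, the histories stopped at $\sigma$ have divergence at most $Ch^2\Reg_T(\theta)\le Ch^2\eta Q$. Suppose that $h^2\le c/(\eta Q)$ for a small $c$. By Pinsker's inequality, their total variation distance is at most $1/4$. So for each $t\le\lfloor c_0T\rfloor$, the two laws of the history before period $t$ have common mass at least $1/2$ on the event $\{\sigma\ge t\}$.

\emph{Ignorance is costly.} On this event, let $\mu$ and $\tilde\mu$ be the current thresholds under $\theta$ and $\tilde\theta$. They lie in $[c\gamma,C\gamma]$, and $\mu-\tilde\mu\ge ch\gamma$. On this range $\bar r$ is the same function of $W$ under both parameters, and its density is at least $c/(\gamma\sqrt T)$. So the new customer has $\tilde\mu<\bar r<\mu$ with probability at least $ch/\sqrt T$. Either decision for that customer is wrong under one of the two parameters. For $\bar r$ in the middle half of the interval, the wrong decision has gap at least $(\mu-\tilde\mu)/4$. Summing over $t$,
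\[
2\eta Q\ge\Reg_T(\theta)+\Reg_T(\tilde\theta)\ge cT\cdot\frac{h}{\sqrt T}\cdot h\gamma=ch^2Q^2 .
\]

We have shown that two good points on a line in the direction of $\theta_3$, if within $\sqrt{c/(\eta Q)}$ of each other, are within $\sqrt{C\eta/Q}$. Cut the line into intervals of the first length. Its good points then have measure at most $C\eta+C\sqrt{\eta/Q}$. Integrate over $(\theta_1,\theta_2)$ and let $T\to\infty$.
\end{proof}

\subsection{Exceptional parameters are unavoidable}

\begin{proposition}
\label{prop:baire}
There are $P$ and $b$ such that, for every feasible policy and every positive $f(T)=o(\sqrt T)$, we have $\limsup_T\Reg_T(\theta)/f(T)=\infty$ on a dense subset of $\Theta$.
\end{proposition}
\begin{proof}
Take $K=J=1$, $d=2$ and $b=1$, so capacity never binds. Let $\phi_1$ have countably many atoms, dense in the circle of radius $1/4$, and let rewards take the values $\pm1/2$. The interior points $\theta_0$ of $\Theta$ that are orthogonal to some atom $\varphi$ are dense. Under the parameters $\theta_0\pm c\varphi/\sqrt T$, the laws of the history are within total variation $1/2$. The two parameters call for opposite decisions at $\varphi$, each with a gap of order $T^{-1/2}$. So one of them has regret at least $c_\varphi\sqrt T$. Regret is continuous in $\theta$. Hence the set $\{\theta:\Reg_T(\theta)>nf(T)\text{ for some }T\ge n\}$ is open and dense for each $n$. Apply Baire's theorem.
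\end{proof}

\section{Concluding Remarks}
\label{sec:con}

With arbitrary customer types and no non-degeneracy assumption, the typical cost of not knowing a linear reward function has exponent $1/4$. At each level of smoothness, the optimal exponent is half of the exponent $(1-\alpha)/2$ that governs the gap between the fluid LP and the informed optimum.

Several limitations remain. The constants depend on the instance, and the power of $\ln T$ is not optimized. For a single parameter and all horizons at once we prove the exponent $3(1-\alpha)/8$, and we do not know its best value. The algorithm solves one dynamic program, which has $O(T^{K+1})$ states when consumption is integral; we make no general claim about running time. Finally, we rely on knowing the customer distribution and the consumption. Random consumption and nonlinear rewards are natural next cases.

\appendix
\section{Proofs}

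\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Call the range of $M(x)$ the \emph{span} of the rule $x$. The features assigned by $x$ lie in its span almost surely.

\emph{There are countably many spans.} Let $\nu$ be the sum of the laws of $\phi_1,\dots,\phi_J$. If $S$ is the span of $x$, then
\[
\int_S\phi\phi^\top d\nu\succeq M(x)\succeq\epsilon_S\Pi_S
\]
for some $\epsilon_S>0$. Let $S'$ be a subspace that does not contain $S$. Testing this inequality on a unit vector of $S$ orthogonal to $S\cap S'$ gives $\nu(S\setminus S')\ge\epsilon_S$. So the indicator functions of distinct spans with $\epsilon_S\ge1/n$ are at distance at least $1/n$ in $L^1(\nu)$. This space is separable, which proves the claim.

\emph{Property (R2).} For a span $S'$, let $v_{S'}(\theta)$ be the fluid value over rules whose span lies in $S'$. This function is constant on each translate of $(S')^\perp$. On such a translate, the set $\{v=v_{S'}\}=\{v\le v_{S'}\}$ is convex, so its boundary in the translate has measure zero. By Fubini's theorem, the union of these boundaries over all translates and all spans is a null set.

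Let $\theta$ lie outside this set. If $S'$ is the span of an optimal rule at $\theta$, then $v(\theta)=v_{S'}(\theta)$, so $v(\theta+w)=v(\theta)$ for all small $w\in(S')^\perp$. Let $S$ be the intersection of the spans of all optimal rules. It is the intersection of finitely many of them, say $S_1,\dots,S_l$, so it lies in a countable family. Since $S^\perp=S_1^\perp+\dots+S_l^\perp$ and $v$ is convex, there is $\rho>0$ with $v(\theta+w)\le v(\theta)$ for all $w\in S^\perp$ of norm at most $\rho$. Thus $w\cdot z(x)\le\ell(x)$ whenever $y(x)\le b$, which is (R2).

\emph{Property (R1).} By Alexandrov's theorem, almost every $\theta$ satisfies $v(\theta+e)\le v(\theta)+e\cdot z^*+C|e|^2$ for small $e$, where $z^*=\nabla v(\theta)$. Every optimal rule has $z(x^*)=z^*$. If $y(x)\le b$, it follows that $e\cdot(z(x)-z^*)\le\ell(x)+C|e|^2$. Take $e=c(z(x)-z^*)$ with $c$ small.

\emph{Property (R3).} Suppose it fails for every $\rho$. Then there are rules $x^{(n)}$ with $y(x^{(n)})\le b$, $\ell(x^{(n)})<1/n$ and $M(x^{(n)})\not\succeq\Pi_S/n$. A subsequence converges weak-$*$ to an optimal rule $x$, whose span $S'$ contains $S$. Along it,
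\[
M(x^{(n)})\succeq\E\sum_jx^{(n)}_j\phi_j\phi_j^\top\mathbf 1\{\phi_j\in S'\}\longrightarrow M(x).
\]
The converging matrices have range in $S'$, and $M(x)$ is positive definite on $S'$. So they eventually dominate $c\,\Pi_{S'}\succeq c\,\Pi_S$, a contradiction. Finally, take the smallest of the three constants.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The intervals that the algorithm can use belong to a fixed family of size $O(L)$, and each has $H|I|\ge L/2$. Let $n_I$ be the number of marks in $I$. By Bernstein's inequality, with probability $1-O(T^{-2})$ all of them satisfy
\[
\big|n_I-H|I|\big|\le C\sqrt{H|I|L}.
\]
Condition on such marks. Steps 1 to 3 then last $O(T/L)$ periods, so capacity does not bind during them.

Consider a block with interval $I$ and rule $x$. Let $\Gamma_I$ be the total information of this block and block $0$, counted once if they coincide. It is known when the block starts. The terms $\Gamma_I^{-1/2}(r\phi-M(x)\theta)$ of the block are martingale differences of norm $O(L^{-7/2})$. Their conditional second moments sum to at most $4n_I\operatorname{tr}(\Gamma_I^{-1}M(x))\le C$. By Freedman's inequality in each coordinate, their sum has norm at most $C\sqrt L$ with probability $1-O(T^{-3})$.

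Also $|\Gamma_I^{-1/2}M(x)\theta|\le(H|I|)^{-1/2}$. So the score differs from $H|I|M(x)\theta$ by at most $C\sqrt L$ in the norm of $\Gamma_I^{-1}$. Each estimate uses at most three blocks, and its matrix $\Gamma$ dominates each of their matrices $\Gamma_I$. The triangle inequality and a union bound finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Put $R=96L$. Let $E_\tau$ be the event that none of $q_1,\dots,q_\tau$ is truncated. It is determined by $\beta_1,\dots,\beta_{\tau-1}$. We show by induction that
\begin{equation}
\label{eq:mgf}
\E\big[\exp(h\cdot Y_\tau);E_\tau\big]\le\exp\big(\tfrac32R|h|^2\big)\qquad\text{for all }|h|\le1 .
\end{equation}
This is clear for $\tau=0$. Let $u=h\cdot\Delta_\tau$ and $h'=h-\lambda u\Delta_\tau/R$. Since $\exp(u)-1\le u+u^2$ for $|u|\le1$, on $E_\tau$ we have
\begin{align*}
\E\big[\exp(h\cdot Y_\tau)\mid\beta_1,\dots,\beta_{\tau-1}\big]
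&\le\exp\big(h\cdot Y_{\tau-1}+(q_\tau-\lambda)u+q_\tau u^2\big)\\
&\le\exp\big(h'\cdot Y_{\tau-1}+\tfrac32\lambda u^2\big).
\end{align*}
Moreover $|h'|^2\le|h|^2-\lambda u^2/R$. The induction hypothesis for $h'$ now gives \eqref{eq:mgf}.

For $|f|\le1$, taking $h=f/6$ gives
\[
\Pr(f\cdot Y_\tau>R/2,\ E_\tau)\le\exp(-R/24)=T^{-4}.
\]
Truncation at step $\tau+1$ requires $|\Delta_{\tau+1}\cdot Y_\tau|>R/2$. Apply the bound to $f=\pm\Delta_{\tau+1}$ for $\tau<T$, and to the signed coordinate vectors for $\tau=T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bid}]
Set $\mu_n(0)=\infty$. Equation \eqref{eq:bellman} reads $V_{n+1}(k)=V_n(k)+\E(\bar r-\mu_n(k))_+$. As in \citet{DLR72}, it gives
\begin{equation}
\label{eq:dlr}
\mu_{n+1}(k)=\mu_n(k)+\E(\bar r-\mu_n(k))_+-\E(\bar r-\mu_n(k-1))_+ .
\end{equation}
By induction, $\mu_n(k)$ is nonincreasing in $k$, and the right side is the mean of $\bar r$ clipped to $[\mu_n(k),\mu_n(k-1)]$. For fixed $R$, let $\mathcal W_R$ be the set of states with $T/4\le n\le T$ and $|k-n/2|\le R\sqrt T$. Write $s=k/n-1/2$ and
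\[
F_n(k)=nv(\theta,\tfrac12)+\tfrac{\theta_1}{2}\big(k-\tfrac n2\big)-V_n(k).
\]
Then $F_n$ is convex, and $\mu_n(k)=F_n(k-1)-F_n(k)$.

\emph{Step 1: the size of the threshold.} The fluid bound and \eqref{eq:psi} give $F_n(k)\ge n\psi(s)$. For an upper bound, consider the policy that, with $k_i$ units and $i$ periods left, uses the fluid rule for capacity $k_i/i=\frac12+s_i$. As $i$ decreases from $n$ to $1$, the sequence $s_i$ is a martingale started at $s$, and $\E(s_i-s)^2\le1/i$. The derivative $\psi'$ is H\"older continuous with exponent $\alpha<1$. Hence
\begin{equation}
\label{eq:F}
F_n(k)\le\sum_{i=1}^n\E\psi(s_i)\le n\psi(s)+C\sum_{i=1}^ni^{-(1+\alpha)/2}\le n\psi(s)+C\gamma\sqrt T .
\end{equation}
Compare the slope of $F_n$ with its chords of length $\lceil\sqrt T\rceil$ on either side. This gives $|\mu_n(k)+\psi'(s)|\le C\gamma$ on $\mathcal W_R$, with $C$ independent of $R$. Two facts follow.
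\begin{itemize}
\item[(a)] On $\mathcal W_R$ we have $|\mu_n(k)|\le C_R\gamma$. So $\pi_n(k):=\Pr(\bar r>\mu_n(k))$ equals $\frac12+O(T^{-1/2})$ there.
\item[(b)] There is $R_0$, depending on $\kappa$ but not on $R$, such that $\mu_n(k)\le-\gamma$ at states of $\mathcal W_R$ with $k-n/2\ge R_0\sqrt T$.
\end{itemize}

\emph{Step 2: the threshold is positive.} Let $(n,k)\in\mathcal W_1$. We have $F_n(k)=n\E\bar r_++k\theta_1/2-V_n(k)$. This is at least the expected sum of $\bar r_+$ over the customers whom the optimal policy rejects. By the central limit theorem, with probability at least $c$, more than $k+\sqrt T$ of the $n$ customers have $W\ge T^{-1/2}$. Each of them has $\bar r\ge\gamma/6$. So $F_n(k)\ge c_1\gamma\sqrt T$, with $c_1$ independent of $\kappa$.

Now start the policy of Step~1 from $k'=\lceil n/2+R\sqrt T\rceil$, where $R\ge2$, so that $R\le s\sqrt T\le5R$. Fix $q\in(1+\alpha,2)$. If $s_i<0$ then $|s_i-s|\ge s$, so $(s_i)_-^{1+\alpha}\le s^{1+\alpha-q}|s_i-s|^q$. The first inequality in \eqref{eq:F} gives
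\[
F_n(k')\le C\big(R^{1+\alpha-q}+\kappa R^2\big)\gamma\sqrt T ,
\]
with $C$ independent of $R$ and $\kappa$. Choose $R$ large and then $\kappa$ small, so that this is at most $c_1\gamma\sqrt T/2$. By convexity,
\[
\mu_n(k)\ge\frac{F_n(k)-F_n(k')}{k'-k}\ge c\gamma .
\]

\emph{Step 3: the derivative.} Since $\bar r$ has no atoms, \eqref{eq:dlr} shows inductively that $A_n(k)=-\partial\mu_n(k)/\partial\theta_3$ exists and satisfies
\begin{align}
A_{n+1}(k)={}&(1-\pi_n(k))A_n(k)+\pi_n(k-1)A_n(k-1)\nonumber\\
&+\E\big[\tfrac12W_-^\alpha;\ \mu_n(k)<\bar r<\mu_n(k-1)\big].\label{eq:A}
\end{align}
Boundary terms vanish because $\pi_n(0)=0$ and $\pi_n(n+1)=1$. The thresholds satisfy the same recursion with $\bar r$ in place of $\frac12W_-^\alpha$, and $\bar r\ge-\frac12\theta_3W_-^\alpha$. By induction, $A_n(k)\ge0$ and $\mu_n(k)\ge-\theta_3A_n(k)$ for $1\le k\le n$. So $A_n(k)\ge\gamma$ at the states in (b).

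Start from $(n,k)\in\mathcal W_1$ with $n\ge T/2$. Run a walk that moves from $(i+1,l)$ to $(i,l)$ or to $(i,l-1)$, with probability $1/2$ each, until its first coordinate is $\lceil T/4\rceil$. Give these two steps the weights $2(1-\pi_i(l))$ and $2\pi_i(l-1)$. Drop the last term of \eqref{eq:A} and iterate. This shows that $A_n(k)$ is at least the expectation of the product of the weights times the final value of $A$. By Donsker's theorem, with probability at least $c$ the walk stays in $\mathcal W_{R_0+2}$ and ends at a state covered by (b).

It remains to bound the product of the weights. Stop the walk when it leaves $\mathcal W_{R_0+2}$. By (a), the logarithm of each weight is $O(T^{-1/2})$, and its conditional mean is
\[
-\big(\pi_i(l)-\pi_i(l-1)\big)+O(1/T).
\]
For fixed $i$, these differences are nonnegative and sum over the window to $O(T^{-1/2})$. After $t$ steps, each position has probability $O((t+1)^{-1/2})$. So the expected sum of the absolute conditional means is $O(1)$. The martingale part has variance $O(1)$. By Markov's inequality, the product exceeds a positive constant outside an event of probability $c/2$. Hence $A_n(k)\ge c\gamma$.
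\end{proof}

\end{document}
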